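\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\given}{\,|\,}
\newcommand{\law}{\mathsf{Law}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{eg}[thm]{Example}

\title{Statistical Efficiency and the Cube-Root Rate of Learning\\ in Bayesian Sampling Models}
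\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the sampling model of social learning, Bayesian agents on a network repeatedly send their neighbors a sample from their current posterior. Deshpande, Mossel and Sohn showed that, under a factorization condition and an integrability condition on the signals, all posteriors converge to the posterior given the pooled signals. They left the speed of convergence open, even for two agents with Gaussian signals.

We prove convergence to the pooled posterior, in total variation, for every signal structure that has densities, with neither of these conditions. We then study the speed. For a broad class of exponential families, the expected Kullback--Leibler divergence from the pooled posterior after $t$ rounds is $O(t^{-1/3})$ on every connected network, with an explicit constant. For a finite state space the same rate holds in squared total variation, up to logarithms, uniformly over all priors and signals. The exponent $1/3$ is optimal: with Gaussian signals the divergence is $\Theta(t^{-1/3})$ on every tree, including the single edge, and on cycles and cliques of equally informed agents.
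\end{abstract}

\section{Introduction}\label{sec:intro}

How long does it take a group to pool what it knows, if its members only exchange guesses?

The study of Bayesian agents who exchange opinions begins with Aumann~\cite{Aum} and Geanakoplos and Polemarchakis~\cite{GP}, who showed that agents who share their beliefs end up agreeing. With conditionally independent signals, agreement often forces the common belief to be the one that all the signals together would produce; see DeMarzo and Skiadas~\cite{DS} and, for a binary state, Mossel, Sly and Tamuz~\cite{MST}. When signals are Gaussian and posterior means are announced exactly, this belief is reached in finitely many rounds~\cite{MOT}.

Motivated by probability matching in psychology and by interacting language models, Deshpande, Mossel and Sohn~\cite{DMS} introduced a network model in which an agent reveals only one sample from her posterior in each round. They proved that in this \emph{sampling model} the agents agree in the limit. Their main theorem states that, under two conditions on the signals, the limit is the pooled posterior. Their argument gives no rate. Their first open problem asks for the rate and its dependence on the graph, and they single out the Gaussian model on one edge as an unresolved case.

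Quantitative results exist for other forms of communication. Aaronson~\cite{Aar} bounded the time to approximate agreement, using the squared error as a potential. Pawlowitsch, Schrott and Toneian~\cite{PST} proved quantitative agreement theorems that allow noisy messages. Kong and Schoenebeck~\cite{KS} and Frongillo, Neyman and Waggoner~\cite{FNW} showed that approximate agreement implies approximate accuracy when signals are substitutes. These two accuracy results rely on a transcript that every agent sees. The sampling model has no such transcript, and we know of no earlier rate of convergence for it.

In this paper we strengthen the learning theorem of~\cite{DMS} in two ways. We show that efficient learning holds as soon as the signals have densities. We also prove a bound of order $t^{-1/3}$ on every connected network, together with a matching lower bound for Gaussian signals on many networks. In particular, the exponent for the Gaussian model on one edge is exactly $1/3$.

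\subsection{Why a cube root?}

An agent who averages $t$ samples from a fixed distribution has squared error of order $1/t$, so one might expect that rate here. However, the distribution of an agent's samples is not fixed. As her neighbors absorb her signal, their messages become a good substitute for it, and the direct weight that she puts on it falls. Her later samples then carry little new information.

The exponent $1/3$ is familiar from the work of Vives~\cite{Viv}, in which a continuum of agents observes a noisy public record of the average action; see Krishnamurthy and Rojas~\cite{KR} for a recent extension. The idea that a falling weight on private information slows learning comes from that work. There, the weight falls because the state is eventually learned exactly. Here there are only $n$ signals and the posterior variance stays bounded below, so the cause is different. Indeed, if all messages are on a common record, the rate in our setting is $1/t$ (Proposition~\ref{prop:recall}).

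\section{Models and main results}\label{sec:model}

In Section~\ref{subsec:model} we recall the model and state the general learning theorem. In Section~\ref{subsec:rates} we state upper bounds on the error at time $t$, valid on every connected network. In Section~\ref{subsec:gauss} we show that their exponent cannot be improved.

\subsection{The sampling model}\label{subsec:model}

The state $\theta$ has prior $\nu$ on a Polish space $\Theta$. The network $G=(V,E)$ is undirected and connected, with $n\geq2$ vertices and diameter $D$. We write $\partial i$ for the set of neighbors of $i$. Agent $i$ holds a signal $S_i\sim\P_i(\cdot\given\theta)$ in a standard Borel space, and the signals $S=(S_1,\dots,S_n)$ are independent given $\theta$. For $t\geq1$ let
\[
\HH_i(t):=\sigma\big(S_i,(Y_j(s))_{j\in\partial i,\,s<t}\big),\qquad \nu_i(t):=\law(\theta\given\HH_i(t)).
\]
Given $\FF(t):=\sigma(\theta,S,(Y_j(s))_{j\in V,s<t})$, the messages $Y_i(t)$, $i\in V$, are independent with laws $\nu_i(t)$. Let $\HH_i(\infty)$ be generated by $\bigcup_t\HH_i(t)$, and let $\nu_i(\infty)$ be the corresponding posterior. The benchmark is the \emph{pooled posterior}
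\[
\pi:=\law(\theta\given S).
\]
The messages are independent of $\theta$ given $S$, so $\nu_i(t)=\E[\pi\given\HH_i(t)]$.

This is the model of~\cite{DMS}. As there, an agent conditions on her signal and on the messages she has received. A loop at $i$ would let her condition on her own past samples too. All results of Sections~\ref{subsec:model} and~\ref{subsec:rates} hold with or without loops.

\begin{defn}[Dominated signal structure]
The signal structure is \emph{dominated} if for each $i$ there are a $\sigma$-finite measure $\mu_i$ and a jointly measurable $p_i\geq 0$ with $\P_i(\rd s\given x)=p_i(s\given x)\mu_i(\rd s)$ for all $x\in\Theta$.
\end{defn}

Domination is automatic if the state space is countable or if the signals are discrete. The densities may vanish, so a signal may rule out states.

\begin{thm}[Statistically efficient learning]\label{thm:learning}
If the signal structure is dominated, then for every $i\in V$, almost surely, $\nu_i(\infty)=\pi$ and $\TV(\nu_i(t),\pi)\to0$.
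\end{thm}

All the examples in~\cite{DMS} are dominated. In Section~\ref{subsec:comparison} we compare the hypotheses, and we point out that the factorization condition of~\cite{DMS} fails for Gaussian signals.

\subsection{The speed of learning}\label{subsec:rates}

We write $u\cdot w$ and $|u|$ for the inner product and norm of a separable Hilbert space, which may be infinite dimensional. For random vectors in it, $\ip{U}{U'}:=\E[U\cdot U']$ and $\|U\|^2:=\E|U|^2$.

\begin{defn}[Exponential signal structure]\label{def:exp}
The signal structure is \emph{exponential with parameters $(\tau,\zeta,\kappa)$} if it is dominated with
\[
p_i(s\given x)=\exp\big(z_i(s)\cdot\phi(x)-\psi_i(x)\big)
\]
for measurable maps $z_i,\phi$ into a separable Hilbert space, and the following hold.
\begin{enumerate}
\item The vectors $\phi(\theta)$ and $Z_i:=z_i(S_i)$ are square integrable, with $\|\phi(\theta)-\E\phi(\theta)\|\leq\tau$ and $\sum_i\|Z_i-\E Z_i\|\leq\zeta$.
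\item Whenever $\pi_z(\rd x)\propto\exp\big(z\cdot\phi(x)-\sum_i\psi_i(x)\big)\nu(\rd x)$ can be normalized, $\Var_{\pi_z}(u\cdot\phi)\leq\kappa|u|^2$ for all $u$.
\end{enumerate}
\end{defn}

\begin{thm}[Cube-root rate]\label{thm:rate}
If the signal structure is exponential with parameters $(\tau,\zeta,\kappa)$, then for all $i\in V$ and $t\geq1$,
\[
\E\,\KL\big(\pi\,\|\,\nu_i(t)\big)\leq17D\Big(\frac{n\kappa\zeta^4\tau^2}{t}\Big)^{1/3}.
\]
\end{thm}

For a finite state space we need no assumption on the signals at all.

\begin{thm}[Uniform rate for finitely many states]\label{thm:finite}
Suppose that $|\Theta|=k\geq2$. For every prior, every signal structure, and all $i\in V$ and $t\geq1$,
\[
\E\,\TV\big(\pi,\nu_i(t)\big)^2\leq40D\Big(\frac{n^5k^2(n\log k+\log t)^4}{t}\Big)^{1/3}.
\]
\end{thm}

The method also gives a rate for the \emph{Bernoulli sampling model} of~\cite{DMS}. In that model $\theta$ is uniform on $[0,1]$, $S_i\sim\mathrm{Ber}(\theta)$, and each agent sends a $\mathrm{Ber}(Y_i(t))$ bit in place of her sample $Y_i(t)$.

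\begin{prop}\label{prop:bernoulli}
In the Bernoulli sampling model, the posterior mean $m_i(t)$ of agent $i$ satisfies
$\E\big(m_i(t)-\E[\theta\given S]\big)^2\leq5D(n/t)^{1/3}$.
\end{prop}

The proofs rest on two estimates. An error of size $\eps$ forces a squared disagreement of order at least $\eps^2$ between some agents. Such a disagreement becomes visible after about $\eps^{-2}$ samples, and the total error then drops by an amount of order $\eps^2$. Halving the error therefore takes at most about $\eps^{-3}$ rounds.

\subsubsection{Examples of exponential signal structures}

\begin{eg}
If $\phi$ is bounded, then the second condition of Definition~\ref{def:exp} holds for every prior, with $\kappa=\sup|\phi|^2$. For finite $\Theta$, let $\phi(x)$ be the $x$th basis vector. Theorem~\ref{thm:rate} then applies whenever the log-likelihood ratios are square integrable. For $\Theta=[0,1]^d$, take the Sobolev space of any order greater than $d/2$, and let $\phi(x)$ represent evaluation at $x$. The theorem then applies whenever each $\log p_i(S_i\given\cdot)$ has a square-integrable Sobolev norm. No parametric form is required.
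\end{eg}

\begin{eg}
Let $\Theta=\R^d$ and $\phi(x)=x$, and let the prior have density $e^{-U}$ with $\nabla^2U\succeq\kappa^{-1}I$. The log-partition functions $\psi_i$ are convex, so every $\pi_z$ has a density of the same kind. By the Brascamp--Lieb inequality~\cite{BL}, such a density has covariance at most $\kappa I$. This covers Gaussian linear measurements and logistic regression in any dimension.
\end{eg}

\subsection{The Gaussian model}\label{subsec:gauss}

Let $\theta\sim\normal(0,1)$ and $S_i=a_i\theta+\xi_i$, where the $\xi_i$ are independent standard normals, independent of $\theta$, and the \emph{signal strengths} $a_i$ are nonzero. The posterior variances $v_i(t):=\Var(\theta\given\HH_i(t))$ are deterministic, and $\pi$ has variance $v_\infty:=(1+\sum_ia_i^2)^{-1}$. The formula for the divergence between Gaussians gives $\E\KL(\pi\|\nu_i(t))=\frac12\log(v_i(t)/v_\infty)$.

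\begin{thm}[The exponent is sharp]\label{thm:lower}
Consider the Gaussian model on a graph without loops. Suppose that some agent $i$ satisfies one of the following.
\begin{enumerate}
\item[(a)] The automorphisms of $G$ that fix $i$ and preserve the signal strengths act transitively on $\partial i$.
\item[(b)] There is an agent $i'\neq i$ with $\partial i\subseteq\partial i'$.
\end{enumerate}
Then there are $c,C>0$, depending on $G$ and the strengths, such that for \emph{every} agent $l$ and all $t\geq1$,
\[
c\,t^{-1/3}\leq v_l(t)-v_\infty\leq C\,t^{-1/3}.
\]
In particular $\E\KL(\pi\|\nu_l(t))=\Theta(t^{-1/3})$.
\end{thm}

A leaf satisfies (a) trivially. Hence the theorem applies, with arbitrary strengths, to every graph with a leaf, and so to every tree and to the single edge. By (b), it applies with arbitrary strengths to rectangular grids and complete bipartite graphs. With equal strengths, (a) holds on cycles, cliques and hypercubes. Thus cycles and cliques of equally informed agents have the same exponent.

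The absence of loops matters for the lower bound.

\begin{prop}\label{prop:recall}
In the Gaussian model with $\partial i=V$ for every $i$, we have $v_i(t)-v_\infty\sim(n-1)v_\infty/t$.
\end{prop}

\section{Proofs}\label{sec:proof}

Section~\ref{subsec:tools} contains the estimates that are common to all the upper bounds. We prove Theorem~\ref{thm:learning} in Section~\ref{subsec:proof:learning}, the rates in Section~\ref{subsec:proof:rates}, and Theorem~\ref{thm:lower} in Section~\ref{subsec:proof:lower}. A standard convexity lemma and Proposition~\ref{prop:recall} are proved in Appendix~\ref{sec:omitted}.

\subsection{Imitation and disagreement}\label{subsec:tools}

Let $W$ be a square-integrable, $\sigma(S)$-measurable random vector, and set
\[
m_i(t):=\E[W\given\HH_i(t)],\qquad e_i(t):=\|W-m_i(t)\|^2.
\]
Each $e_i(t)$ is nonincreasing in $t$. Suppose that some function $R_j(t)$ of the message of agent $j$ at time $t$ satisfies
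\begin{equation}\label{eq:reports}
R_j(t)=m_j(t)+\eta_j(t),\qquad\E[\eta_j(t)\given\FF(t)]=0,\qquad\|\eta_j(t)\|\leq\tau,
\end{equation}
and that $\|W-\E W\|\leq\tau$. In the sampling model this holds for any $\phi$ with $\|\phi(\theta)-\E\phi(\theta)\|\leq\tau$, if we take $W=\E[\phi(\theta)\given S]$ and $R_j(t)=\phi(Y_j(t))$.

Our first lemma is a quantitative form of the imitation argument in~\cite{DMS}, in which an agent averages the samples of a neighbor. The point is that the cost of imitation is of order $1/L$ and not $1/\sqrt L$, even though the neighbor's later beliefs are correlated with her earlier sampling noise.

\begin{lemma}\label{lem:imitation}
Let $t,L\geq1$, $\delta_j:=e_j(t)-e_j(t+L)$ and $\bar R:=\frac1L\sum_{s=t}^{t+L-1}R_j(s)$. If $i$ and $j$ are neighbors, then
\begin{gather}
e_i(t+L)\leq\|W-\bar R\|^2\leq e_j(t)+2\tau^2/L,\label{eq:imitate}\\
\|m_i(t+L)-m_j(t+L)\|^2\leq3(\delta_i+\delta_j)+9\tau^2/L.\label{eq:disagree}
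\end{gather}
\end{lemma}

\begin{proof}
Write $\bar R=\bar m+\bar\eta$, where $\bar m$ and $\bar\eta$ are the averages of $m_j(s)$ and $\eta_j(s)$ over the window. The $\eta_j(s)$ are martingale differences, so $\|\bar\eta\|^2\leq\tau^2/L$ and $\ip{W-m_j(t)}{\bar\eta}=0$.

The increments $d_s=m_j(s+1)-m_j(s)$, $t\leq s<t+L$, are orthogonal, and their squared norms sum to $\delta_j$. There are $\lambda_s\in[0,1]$ with $\bar m-m_j(t)=\sum\lambda_sd_s$ and $m_j(t+L)-\bar m=\sum(1-\lambda_s)d_s$. Hence
\begin{equation}\label{eq:window}
\|\bar m-m_j(t)\|^2+\|m_j(t+L)-\bar m\|^2\leq\delta_j.
\end{equation}
Since $\bar m$ is $\HH_j(t+L)$-measurable,
\[
\|W-\bar R\|^2=e_j(t+L)+\|m_j(t+L)-\bar m\|^2+2\ip{\bar m-m_j(t)}{\bar\eta}+\|\bar\eta\|^2\leq e_j(t+L)+\delta_j+2\|\bar\eta\|^2.
\]
This is the second inequality in \eqref{eq:imitate}. Since $\bar R$ is $\HH_i(t+L)$-measurable, we have $\|m_i(t+L)-\bar R\|^2=\|W-\bar R\|^2-e_i(t+L)$, which gives the first.

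Now split $m_i(t+L)-m_j(t+L)$ into the three terms $m_i(t+L)-\bar R$, $\bar\eta$ and $\bar m-m_j(t+L)$. The bounds above give
\[
\|m_i(t+L)-m_j(t+L)\|^2\leq3\big(e_j(t)-e_i(t+L)+\delta_j+3\tau^2/L\big).
\]
Averaging this with the same bound for $i$ and $j$ exchanged yields \eqref{eq:disagree}.
\end{proof}

Next, let $Z_j$ be square-integrable, $\sigma(S_j)$-measurable vectors with $\sum_j\|Z_j-\E Z_j\|\leq\zeta$. Put $Z:=\sum_jZ_j$ and
\[
Q_i(t):=\ip{Z}{W-m_i(t)}.
\]
Agent $j$ knows $Z_j$, so $W-m_j(t)$ is orthogonal to it. Therefore
\begin{equation}\label{eq:Q}
Q_i(t)=\sum_{j\in V}\ip{Z_j-\E Z_j}{m_j(t)-m_i(t)}\leq\zeta\max_j\|m_j(t)-m_i(t)\|.
\end{equation}
This also holds for $t=\infty$. It is an approximate version of the covariance identity used in~\cite{MST,DMS}. Let $\mathcal E(t):=\sum_je_j(t)$. Summing \eqref{eq:disagree} along a shortest path, with the Cauchy--Schwarz inequality, we obtain
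\begin{equation}\label{eq:Qwindow}
Q_i(t+L)\leq\zeta\Big(6D\big(\mathcal E(t)-\mathcal E(t+L)\big)+9D^2\tau^2/L\Big)^{1/2}.
\end{equation}
If $Q_i$ in turn controls the error, this inequality can be iterated.

\begin{prop}\label{prop:iteration}
Let $\kappa>0$ and $\gamma\geq0$, and suppose that $e_i(t)\leq\kappa\max\{Q_i(t),\gamma\}$ for all $i$ and $t$. Then
\[
q(t):=\min_{s\leq t}\max_{i\in V}Q_i(s)\leq\max\Big\{2\gamma,\ 17D\big(n\kappa\zeta^4\tau^2/t\big)^{1/3}\Big\}.
\]
\end{prop}

\begin{proof}
Fix $t$ with $q(t)>2\gamma$. Put $B:=n\kappa D^3\zeta^4\tau^2$ and $\eps_0:=\min\{\zeta\tau,\kappa\zeta^2\}$, and note that $B\geq\eps_0^3$. For an agent $i$ with $Q_i(1)=q(1)>\gamma$ we have $q(1)\leq\zeta\sqrt{e_i(1)}$ and $e_i(1)\leq\min\{\tau^2,\kappa q(1)\}$. Thus $0<q(1)\leq\eps_0$.

We claim that if $\gamma<\eps\leq\eps_0$ and $q(s)\leq2\eps$, then $q(s+NL)\leq\eps$, where
\[
L:=\lceil18D^2\zeta^2\tau^2/\eps^2\rceil,\qquad N:=\lceil24n\kappa D\zeta^2/\eps\rceil.
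\]
Otherwise $\max_iQ_i(s+rL)>\eps$ for $r=1,\dots,N$. By \eqref{eq:Qwindow}, $\mathcal E$ then drops by more than $\eps^2/(12D\zeta^2)$ in each of these $N$ windows, and so by more than $2n\kappa\eps$ in total. But the hypothesis and the monotonicity of $\mathcal E$ give $\mathcal E(s)\leq2n\kappa\eps$. This contradiction proves the claim. Since $\eps\leq\eps_0$, we also have $NL\leq19\cdot25\,B/\eps^3=475B/\eps^3$.

Let $\eps_r:=2^{-r}\eps_0$, and choose $k\geq1$ with $\eps_k<q(t)\leq2\eps_k$. Then $\eps_k>\gamma$. Applying the claim with $\eps_1,\dots,\eps_k$ shows that $q\leq\eps_k$ by time $1+475B\sum_{r=1}^k\eps_r^{-3}\leq544B/\eps_k^3$. Hence $t\leq544B/\eps_k^3$, and $q(t)\leq2(544B/t)^{1/3}\leq17(B/t)^{1/3}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:learning}}\label{subsec:proof:learning}

We first remove the need for integrability when $\Theta$ is finite, by truncating the log-likelihoods. Let $|\Theta|=k$. We view measures on $\Theta$ as vectors in $\R^k$, with $\ell^1$ norm $|\cdot|_1$. For $M>0$ set
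\begin{equation}\label{eq:truncate}
\ell_j(x):=\frac{p_j(S_j\given x)}{\max_yp_j(S_j\given y)},\qquad Z_j(x):=\max\{\log\ell_j(x),-M\},\qquad Z:=\sum_jZ_j.
\end{equation}

\begin{lemma}\label{lem:truncate}
For every $\sigma$-algebra $\HH$, the vector $m:=\E[\pi\given\HH]$ satisfies
\[
\E|\pi-m|_1^2\leq2\ip{Z}{\pi-m}+(4nM+16)k^ne^{-M}.
\]
\end{lemma}

\begin{proof}
Let $w(x):=\nu(x)\prod_j\ell_j(x)$ and $\Lambda:=\sum_xw(x)$, so that $\pi=w/\Lambda$. Let $\tilde\pi$ be the normalization of $\tilde w(x):=\nu(x)e^{Z(x)}$. Since $0\leq\tilde w(x)-w(x)\leq\nu(x)e^{-M}$, we have $|\pi-\tilde\pi|_1\leq2e^{-M}/\Lambda$. The density of $S$ is $\Lambda\prod_j\max_yp_j(s_j\given y)$, so
\[
\E[1/\Lambda]\leq\prod_j\int\max_yp_j(s\given y)\mu_j(\rd s)\leq k^n.
\]

Let $S'$ be a conditionally independent copy of $S$ given $\HH$, and define $Z',\pi',\tilde\pi'$ from it. Then $\Delta:=|\pi-\tilde\pi|_1+|\pi'-\tilde\pi'|_1$ has mean at most $4k^ne^{-M}$. By Pinsker's inequality, and since the entries of $Z-Z'$ lie in $[-nM,nM]$,
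\[
|\tilde\pi-\tilde\pi'|_1^2\leq\KL(\tilde\pi\|\tilde\pi')+\KL(\tilde\pi'\|\tilde\pi)=(Z-Z')\cdot(\tilde\pi-\tilde\pi')\leq(Z-Z')\cdot(\pi-\pi')+nM\Delta.
\]
Moreover $|\pi-\pi'|_1^2\leq|\tilde\pi-\tilde\pi'|_1^2+4\Delta$. The lemma follows on taking expectations, because $\E|\pi-m|_1^2\leq\E|\pi-\pi'|_1^2$ by Jensen's inequality and $\ip{Z-Z'}{\pi-\pi'}=2\ip{Z}{\pi-m}$.
\end{proof}

For general $\Theta$ we compare states two at a time, as in the theorem of Halmos and Savage~\cite{HS} that pairwise sufficiency implies sufficiency for dominated families. Restricting to two states preserves the conditional independence of the signals, whereas merging states into two events need not.

\paragraph{Proof of Theorem \ref{thm:learning}}
Apply \eqref{eq:disagree} with $\phi$ the indicator of a Borel set and $L=t\to\infty$. Each $e_j(t)$ converges, so the right side tends to zero. Letting the set range over a countable generating algebra, we recover the agreement theorem of~\cite{DMS}: almost surely, $\nu_i(\infty)$ does not depend on $i$.

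Let $\omega$ consist of $S$ and all the messages, and let $P$ be its law. Let $P_x$ be the law of $\omega$ when $S\sim\bigotimes_i\P_i(\cdot\given x)$ and the messages are generated from $S$ by the same rules as before. The law of $(\theta,\omega)$ has density
\[
f_x(\omega):=\frac{\prod_ip_i(S_i\given x)}{\int\prod_ip_i(S_i\given y)\,\nu(\rd y)}
\]
with respect to $\nu\otimes P$. In particular $P_x=f_xP$ for $\nu$-almost every $x$.

For $t\leq\infty$, let $r^{i,t}_x(\omega)$ be the conditional expectation of $f$ under $\nu\otimes P$ given $\mathcal B(\Theta)\otimes\HH_i(t)$. Both factors are countably generated. Hence $\nu_i(t)(\rd x)=r^{i,t}_x\nu(\rd x)$ almost surely, and $r_x^{i,t}=\E_P[f_x\given\HH_i(t)]$ for $\nu$-almost every $x$. Put $r:=r^{1,\infty}$. By agreement and Fubini's theorem, there is a set $\Theta_0$ with $\nu(\Theta_0)=1$ such that for all $x\in\Theta_0$,
\[
P_x=f_xP\qquad\text{and}\qquad\E_P[f_x\given\HH_i(\infty)]=r_x\quad\text{for every }i\in V.
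\]

Fix distinct $x,y\in\Theta_0$. Consider the auxiliary model in which the state is uniform on $\{x,y\}$ and $\omega$ has law $P_x$ or $P_y$ accordingly. Its signals are conditionally independent, and its messages are independent of the state given $S$. The posterior probability of $x$ is $f_x/(f_x+f_y)$ given $S$, and it is $r_x/(r_x+r_y)$ given $\HH_i(\infty)$, for every $i$.

The identity \eqref{eq:Q} uses only that $S_j$ is $\HH_j(\infty)$-measurable, so it holds in the auxiliary model. Take $W$ to be the pooled posterior of that model and $Z_j$ as in \eqref{eq:truncate}. All agents agree, so $Q_i(\infty)=0$ for every $M$. Lemma~\ref{lem:truncate} with $k=2$ and $M\to\infty$ now shows that the two posterior probabilities coincide almost surely under $(P_x+P_y)/2$. Thus
\[
f_xr_y=f_yr_x
\]
holds $P$-almost surely on $\{f_x+f_y>0\}$. It holds trivially off this event, and also when $x=y$. By Fubini's theorem it holds $\nu\otimes\nu\otimes P$-almost everywhere. Integrating over $y$ gives $f=r$ almost everywhere, that is, $\nu_i(\infty)=\pi$.

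Finally, L\'evy's upward theorem gives $r^{i,t}\to f$ almost everywhere under $\nu\otimes P$. So for almost every $\omega$ the densities converge $\nu$-almost everywhere, and Scheff\'e's lemma gives convergence in total variation. \qed

\subsection{Proofs of Theorems \ref{thm:rate} and \ref{thm:finite} and Proposition \ref{prop:bernoulli}}\label{subsec:proof:rates}

In each case we verify the hypothesis of Proposition~\ref{prop:iteration}. We use the following standard fact, proved in Appendix~\ref{sec:omitted}.

\begin{lemma}\label{lem:convex}
In the setting of Definition~\ref{def:exp}, suppose that $|\phi|^2$ is integrable under $\pi_z$ and $\pi_{z'}$. Let $w,w'$ be the means of $\phi$ under these measures. Then $|w-w'|^2\leq\kappa\,(z-z')\cdot(w-w')$.
\end{lemma}

\paragraph{Proof of Theorem \ref{thm:rate}}
Take $W=\E[\phi(\theta)\given S]$ and $Z_j=z_j(S_j)$. By Bayes' rule $\pi=\pi_Z$. Let $(Z',W')$ be a conditionally independent copy of $(Z,W)$ given $\HH_i(t)$. Then $\|W-W'\|^2=2e_i(t)$ and $\ip{Z-Z'}{W-W'}=2Q_i(t)$. Lemma~\ref{lem:convex} gives $e_i(t)\leq\kappa Q_i(t)$, so Proposition~\ref{prop:iteration} applies with $\gamma=0$.

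Next, $\nu_i(t)=\E[\pi_{Z'}\given\HH_i(t),Z]$. By the convexity of the divergence and the exchangeability of $Z$ and $Z'$,
\[
\E\KL(\pi\|\nu_i(t))\leq\E\KL(\pi_Z\|\pi_{Z'})=\tfrac12\E\big[\KL(\pi_Z\|\pi_{Z'})+\KL(\pi_{Z'}\|\pi_Z)\big]=\tfrac12\ip{Z-Z'}{W-W'}=Q_i(t).
\]
The left side is the conditional mutual information $I(\theta;S\given\HH_i(t))$. It is nonincreasing in $t$ by the chain rule, because the messages are independent of $\theta$ given $S$. It is therefore at most $\min_{s\leq t}Q_i(s)\leq q(t)$. \qed

\paragraph{Proof of Theorem \ref{thm:finite}}
Fix $t$ and put
\[
M:=n\log k+\log t,\qquad\gamma:=(2nM+8)/t,\qquad\rho:=(n^5k^2M^4/t)^{1/3}.
\]
Let $\phi(x)$ be the $x$th basis vector, so that $W=\pi$, $m_i(s)=\nu_i(s)$, and we may take $\tau=1$. With $Z_j$ as in \eqref{eq:truncate}, we may take $\zeta=nM\sqrt k/2$. Since $k^ne^{-M}=1/t$, Lemma~\ref{lem:truncate} gives, for all $s$,
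\[
e_i(s)\leq\E|\pi-\nu_i(s)|_1^2\leq2Q_i(s)+2\gamma.
\]
Proposition~\ref{prop:iteration} with $\kappa=4$ yields $q(t)\leq2\gamma+11D\rho$. As $n,k\geq2$ and $M\geq1$, we have $\gamma\leq6nM/t\leq3\rho$. Hence, at a time $s\leq t$ that attains $q(t)$,
\[
\E|\pi-\nu_i(s)|_1^2\leq6\gamma+22D\rho\leq40D\rho.
\]
Finally, $\pi-\nu_i(t)=(\pi-\nu_i(s))-\E[\pi-\nu_i(s)\given\HH_i(t)]$. By Jensen's inequality, $\E|\pi-\nu_i(t)|_1^2\leq4\E|\pi-\nu_i(s)|_1^2$. The theorem follows because total variation is half the $\ell^1$ distance. \qed

\paragraph{Proof of Proposition \ref{prop:bernoulli}}
Here the messages that generate $\HH_i(t)$ and $\FF(t)$ are the bits. Take $W=\E[\theta\given S]=(1+\sum_jS_j)/(n+2)$, and let $R_j(t)$ be the bit sent by $j$. Then \eqref{eq:reports} and $\|W-\E W\|\leq\tau$ hold with $\tau=1/2$. With $Z_j=S_j/(n+2)$ we have $Q_i(t)=e_i(t)$, and we may take $\zeta=1/2$. Proposition~\ref{prop:iteration} with $\kappa=1$ and $\gamma=0$ gives $e_i(t)\leq q(t)\leq\frac{17}{4}D(n/t)^{1/3}$. \qed

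\subsection{Proof of Theorem \ref{thm:lower}}\label{subsec:proof:lower}

The Gaussian model is exponential with $\phi(x)=x$, $Z_j=a_jS_j$, $\tau=1$ and $\kappa=v_\infty$. We have $W=v_\infty\sum_ja_jS_j$ and $e_l(t)=v_l(t)-v_\infty$, with $v_\infty\leq v_l(t)\leq1$. Theorem~\ref{thm:rate} therefore gives the upper bound
\begin{equation}\label{eq:upper}
e_l(t)\leq Ct^{-1/3}\qquad\text{for all }l\in V.
\end{equation}
Throughout this section, $c$ and $C$ are positive constants that depend only on $G$ and the strengths.

By induction on $t$, all signals and messages are jointly Gaussian and centered, and
\[
Y_l(t)=m_l(t)+\eta_l(t),
\]
where the $\eta_l(t)\sim\normal(0,v_l(t))$ are independent of each other and of $(\theta,S)$. Moreover, $m_l(t)$ is the orthogonal projection of $W$ onto the linear span $H_l(t)$ of $S_l$ and $(Y_j(s))_{j\in\partial l,s<t}$.

The proof has three steps. First we show that the average message of the neighbors of an agent determines no linear function of $S$ other than multiples of $W$. From this, or directly under (b), we show that $S_i$ cannot be recovered from the messages that $i$ receives. Since those messages do predict $W$ very well, agent $i$ can put only a small weight on $S_i$, and the other agents must learn $S_i$ slowly.

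\begin{lemma}\label{lem:stream}
Let $i$ be any agent, and let $\bar Y(t):=|\partial i|^{-1}\sum_{j\in\partial i}Y_j(t)$. If $U$ is a linear combination of $S_1,\dots,S_n$ that lies in the closed linear span of $\{\bar Y(t):t\geq1\}$, then $U$ is a multiple of $W$.
\end{lemma}

\begin{proof}
Define $\bar m(t)$ and $\bar\eta(t)$ as the corresponding averages over $j\in\partial i$. For a finitely supported real sequence $g$ and a process $X$, write $gX:=\sum_tg_tX(t)$ and $|g|^2:=\sum_tg_t^2$.

Let $j\in\partial i$ and $s<t$. Since $Y_j(s)\in H_i(t)$ and $m_j(s)\in H_j(t)$,
\[
\ip{Y_i(t)}{Y_j(s)}=\ip{m_i(t)}{Y_j(s)}=\ip{W}{Y_j(s)}=\ip{W}{m_j(s)}=\ip{m_j(t)}{m_j(s)}.
\]
The same holds with $i$ and $j$ exchanged. Also $\ip{Y_i(t)}{Y_j(t)}=\ip{m_i(t)}{m_j(t)}$, because $j\neq i$. Comparing the coefficients of $g_sg_t$ on the two sides, we get
\[
2\ip{gY_i}{gY_j}=\|gm_i\|^2+\|gm_j\|^2-\sum_tg_t^2\|m_i(t)-m_j(t)\|^2.
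\]
Average this over $j\in\partial i$ and use the convexity of $\|\cdot\|^2$. With $\Delta_t:=\max_j\|m_i(t)-m_j(t)\|^2$, we obtain
\[
2\ip{gY_i}{g\bar Y}\geq\|gm_i\|^2+\|g\bar m\|^2-\sum_tg_t^2\Delta_t.
\]
Substituting $gY_i=gm_i+g\eta_i$ and $g\bar m=g\bar Y-g\bar\eta$ and rearranging gives
\begin{equation}\label{eq:key}
2\ip{g\bar Y}{g\eta_i+g\bar\eta}\geq\|gm_i-g\bar Y\|^2+\sum_tg_t^2\big(\|\bar\eta(t)\|^2-\Delta_t\big).
\end{equation}

We have $\|\bar\eta(t)\|^2\geq v_\infty/|\partial i|=:2b$, and $\Delta_t\to0$ by \eqref{eq:upper}. Choose $t_0$ with $\Delta_t\leq b$ for all $t\geq t_0$. Let $F$ be the linear span of the signals and of all $\eta_l(s)$ with $s<t_0$. This space is finite dimensional, and it contains $W$ and all messages sent before time $t_0$. If $g$ is supported on $[t_0,\infty)$, then $g\eta_i+g\bar\eta$ is orthogonal to $F$ and has norm at most $\sqrt2|g|$. For such $g$, \eqref{eq:key} implies
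\begin{equation}\label{eq:late}
\|gm_i-g\bar Y\|^2+b|g|^2\leq2\sqrt2\,|g|\,\dist(g\bar Y,F).
\end{equation}

Now write $U=\lim_{r\to\infty}(h^r\bar Y+g^r\bar Y)$, where $h^r$ is supported on $[1,t_0)$ and $g^r$ is finitely supported on $[t_0,\infty)$. Since $U-h^r\bar Y\in F$, we have $\dist(g^r\bar Y,F)\to0$. By \eqref{eq:late},
\[
|g^r|\to0\qquad\text{and}\qquad\|g^rm_i-g^r\bar Y\|\to0.
\]
Put $\lambda_r:=\sum_tg^r_t$ and $T_r:=g^rm_i-\lambda_rW$. We claim that $\|T_r\|\to0$. The sequence $T_r$ has three properties. First, $\dist(T_r,F)\to0$. Second, $T_r$ lies in the closure $H_i$ of $\bigcup_tH_i(t)$, because $W\in H_i$ by \eqref{eq:upper}. Third, for fixed $t$ and $X\in H_i(t)$,
\[
\ip{T_r}{X}=\sum_{s<t}g^r_s\ip{m_i(s)-W}{X}\longrightarrow0.
\]
Suppose that $\|T_r\|$ is bounded away from zero along a subsequence. By the first property and the finite dimension of $F$, a further subsequence of $T_r/\|T_r\|$ converges in norm to a unit vector. By the other two properties, this vector lies in $H_i$ and is orthogonal to every $H_i(t)$. This is impossible, so the claim holds.

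It follows that $h^r\bar Y+\lambda_rW\to U$. Finite-dimensional subspaces are closed, so $U=h\bar Y+\lambda W$ for some $\lambda$ and some $h$ supported on $[1,t_0)$. If $h\neq0$, let $t$ be the largest index with $h_t\neq0$. Taking the inner product with $\bar\eta(t)$ gives $0=h_t\|\bar\eta(t)\|^2$, a contradiction. Hence $U=\lambda W$.
\end{proof}

From now on, $i$ is an agent satisfying (a) or (b). Let $N(t)$ be the linear span of $(Y_j(s))_{j\in\partial i,s<t}$, and let $N$ be the closure of $\bigcup_tN(t)$.

\begin{lemma}\label{lem:hidden}
We have $\beta:=\dist(S_i,N)^2>0$.
\end{lemma}

\begin{proof}
Assume (a), and suppose that $S_i\in N$. Relabeling the agents by any of the automorphisms in (a) preserves the joint law of the signals and messages, and it fixes $S_i$. So if $\sum_{j\in\partial i}\sum_tg_{j,t}Y_j(t)$ is within $\eps$ of $S_i$, then so is each of its relabelings, and so is their average. By transitivity, this average is a linear combination of the $\bar Y(t)$. Lemma~\ref{lem:stream} then shows that $S_i$ is a multiple of $W$. This is false, since the signals are linearly independent, $n\geq2$, and all strengths are nonzero.

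Assume (b). As there are no loops, neither $i$ nor $i'$ belongs to $\partial i$. The first messages are $Y_l(1)=a_lS_l/(1+a_l^2)+\eta_l(1)$. Consider
\[
U:=\frac{1+a_i^2}{a_i^2}\,Y_i(1)-\frac{1+a_{i'}^2}{a_{i'}^2}\,Y_{i'}(1).
\]
The terms in $\theta$ cancel, so $U$ is a linear combination of $\xi_i,\xi_{i'},\eta_i(1),\eta_{i'}(1)$, and $\ip{U}{S_i}=1/a_i\neq0$. Let $j\in\partial i$. Then $U$ is independent of $Y_j(1)$. For $t\geq2$ we have $U\in H_j(t)$, since $j$ is adjacent to both $i$ and $i'$. Hence $\ip{U}{Y_j(t)}=\ip{U}{m_j(t)}=\ip{U}{\theta}=0$. Thus $U$ is orthogonal to $N$ but not to $S_i$, and so $S_i\notin N$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:lower}}
Define the weight $\alpha(t)\in\R$ by $m_i(t)-\alpha(t)S_i\in N(t)$. Since $N(t)\subseteq H_i(t)$, Lemma~\ref{lem:hidden} and the Pythagorean theorem give
\[
\beta\,\alpha(t)^2\leq\dist(m_i(t),N(t))^2=\dist(W,N(t))^2-e_i(t).
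\]
Fix $j\in\partial i$ and let $t>2L$. The average of $Y_j(t-L),\dots,Y_j(t-1)$ lies in $N(t)$. Two applications of \eqref{eq:imitate} give $\dist(W,N(t))^2\leq e_j(t-L)+2/L\leq e_i(t-2L)+4/L$. Therefore
\[
\beta\,\alpha(t)^2\leq e_i(t-2L)-e_i(t)+4/L.
\]
For an integer $T\geq8$, take $L=\lfloor T^{2/3}/4\rfloor$ and sum over $T<t\leq2T$. The differences telescope and $2L\leq T/2$, so \eqref{eq:upper} yields
\[
\beta\sum_{T<t\leq2T}\alpha(t)^2\leq2L\,e_i(T+1-2L)+4T/L\leq CT^{1/3}.
\]
Summing over dyadic values of $T$, we conclude that
\begin{equation}\label{eq:weights}
\sum_{s<t}\alpha(s)^2\leq Ct^{1/3}\qquad\text{for all }t\geq1.
\end{equation}

It remains to see that these weights limit what the others can learn about $S_i$. Let
\[
\GG(t):=\sigma\Big((S_l)_{l\neq i},\ (\eta_l(s))_{l\neq i,\,s<t},\ \big(\alpha(s)S_i+\eta_i(s)\big)_{s<t}\Big).
\]
For $l\neq i$, the message $Y_l(s)$ is a function of $S_l$, $\eta_l(s)$ and earlier messages. The message $Y_i(s)$ is a function of $\alpha(s)S_i+\eta_i(s)$ and earlier messages. By induction, all messages sent before time $t$ are $\GG(t)$-measurable. Hence $\HH_l(t)\subseteq\GG(t)$ for every $l\neq i$.

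Given the other signals, $S_i$ has variance at least $1$. Each observation $\alpha(s)S_i+\eta_i(s)$ adds $\alpha(s)^2/v_i(s)$ to its conditional precision, and the remaining noises are independent of these variables. So for $l\neq i$, by \eqref{eq:weights},
\[
e_l(t)\geq\Var(W\given\GG(t))=v_\infty^2a_i^2\Var(S_i\given\GG(t))\geq\frac{v_\infty^2a_i^2}{1+v_\infty^{-1}\sum_{s<t}\alpha(s)^2}\geq ct^{-1/3}.
\]
For agent $i$ herself, \eqref{eq:imitate} with $L=t$ gives $e_i(t)\geq e_j(2t)-2/t\geq ct^{-1/3}$ for large $t$. Since $e_i$ is nonincreasing, the bound extends to all $t$ after decreasing $c$. \qed

\section{Further discussion and future directions}

We first compare our hypotheses with those of~\cite{DMS}, and then list some questions that remain open.

\subsection{A comparison with the earlier learning theorem}\label{subsec:comparison}

Theorem~2.4 of~\cite{DMS} makes two assumptions for every Borel set $A$ with $0<\nu(A)<1$. The log-odds of $A$ given $S_i$ must be integrable, and
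\begin{equation}\label{eq:factor}
\pi(A)=\frac{\prod_i\P(\theta\in A\given S_i)}{\nu(A)^{n-1}}\,f(S)
\end{equation}
must hold for a positive function $f$ that does not depend on $A$. Lemma~2.6 of~\cite{DMS} asserts that domination implies \eqref{eq:factor}. Its proof treats the signals as independent given the event $\{\theta\in A\}$. This is valid for a binary state, but not in general.

Indeed, consider the Gaussian model with $n=2$, and let $A=(0,1)$ and $B=(-1,0)$, so that $\nu(A)=\nu(B)$. Substituting \eqref{eq:factor} into $\pi(A\cup B)=\pi(A)+\pi(B)$ gives
\[
\prod_{i=1,2}\big(\P(\theta\in A\given S_i)-\P(\theta\in B\given S_i)\big)=0,
\]
which fails whenever $S_1S_2\neq0$. Theorem~\ref{thm:learning} shows that the conclusion of~\cite{DMS} is nevertheless correct for all dominated signal structures, and that integrability is not needed.

\subsection{Open problems}

\begin{itemize}
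\item Our lower bound requires condition (a) or (b). Is there a graph without loops, with nonzero signal strengths, on which the Gaussian model converges faster than $t^{-1/3}$?
\item Proposition~\ref{prop:recall} shows that on a clique, conditioning on one's own samples gives the rate $1/t$. Does this happen on every graph?
\item We have not shown that the exponent in Theorem~\ref{thm:finite} or Proposition~\ref{prop:bernoulli} is sharp, or that the dependence on $n$ and $D$ in any of our bounds is optimal.
\item Does $\nu_i(\infty)=\pi$ hold for all conditionally independent signals, without domination?
\end{itemize}

\appendix
\section{Omitted proofs}\label{sec:omitted}

\subsection{Proof of Lemma \ref{lem:convex}}

For $s\in[0,1]$ let $z_s:=z'+s(z-z')$. Since $e^{z_s\cdot\phi}\leq e^{z\cdot\phi}+e^{z'\cdot\phi}$, the measure $\pi_{z_s}$ is well defined, and its mean $w_s$ of $\phi$ may be differentiated under the integral sign. For every $u$,
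\[
\frac{\rd}{\rd s}\,u\cdot w_s=\Cov_{\pi_{z_s}}\big(u\cdot\phi,\ (z-z')\cdot\phi\big).
\]
Taking $u=z-z'$ gives $(z-z')\cdot(w-w')=\int_0^1\Var_{\pi_{z_s}}((z-z')\cdot\phi)\,\rd s$. For a unit vector $u$, the Cauchy--Schwarz inequality then gives
\[
u\cdot(w-w')\leq\sqrt\kappa\int_0^1\Var_{\pi_{z_s}}\big((z-z')\cdot\phi\big)^{1/2}\,\rd s\leq\big(\kappa\,(z-z')\cdot(w-w')\big)^{1/2}.
\]
Taking the supremum over $u$ completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:recall}}

We use the Gaussian representation at the start of Section~\ref{subsec:proof:lower} and the bound \eqref{eq:upper}, both of which hold with loops. We show by induction that $m_l(t)$ equals $a_lv_l(t)S_l$ plus a linear function of the messages sent before time $t$.

Suppose that this holds at all times $s<t$. Then the messages sent before time $t$ have the same linear span as the variables
\[
O_l(s):=a_lv_l(s)S_l+\eta_l(s),\qquad l\in V,\ s<t.
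\]
Given $S_i$, the variables $O_i(s)$ reveal only the noises $\eta_i(s)$. These are independent of $\theta$, of $S$ and of the $O_l(s)$ with $l\neq i$, so agent $i$ may discard them. The $O_l(s)$ with $l\neq i$ are independent of $S_i$ given $\theta$. By Bayes' rule, $m_i(t)/v_i(t)$ is therefore $a_iS_i$ plus a linear function of these variables. This completes the induction.

It follows that, given $\HH_i(t)$, the vector $(S_l)_{l\neq i}$ has precision matrix $K+\mathrm{diag}\big(a_l^2\sum_{s<t}v_l(s)\big)_{l\neq i}$, where $K$ is its precision matrix given $S_i$ alone. Since $v_l(s)\to v_\infty$, its conditional covariance matrix is $t^{-1}\big(\mathrm{diag}(1/(a_l^2v_\infty))+o(1)\big)$. Hence
\[
v_i(t)-v_\infty=v_\infty^2\Var\Big(\sum_{l\neq i}a_lS_l\,\Big|\,\HH_i(t)\Big)=\frac{(n-1)v_\infty+o(1)}{t},
\]
as claimed. \qed

\end{document}
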